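# Private Gradient Clipping with a Carry: Minimax Regret under Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Private optimizers clip gradients to limit the influence of each example, and heavy tails make the resulting bias large. We determine what this costs in online convex optimization. Suppose the Lipschitz constants of the losses have a bounded $p$th moment, $1<p<\infty$, and put $\kappa=\sqrt d/(\epsilon T)$. Up to a factor $T^{o(1)}$, the minimax average regret under $(\epsilon,\delta)$-differential privacy is
$$T^{-1/2}+\kappa^{\theta(p)},\qquad \theta(p)=\min\Big\{1-\frac1p,\ \frac{2p-1}{3p-1}\Big\}.$$
This holds in every dimension if $p\le p_*=(3+\sqrt5)/2$, and for $d\ge\epsilon T$ otherwise. So private online learning attains the i.i.d. rate exactly up to the moment $p_*$. The upper bounds keep what is clipped in a carry and release it as the example ages. For $p\le2$ this gives a one-pass gradient method that is optimal up to logarithms.

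## 1 Introduction

In online convex optimization a learner picks points $x_1,\dots,x_T\in\mathbb R^d$ and sees a convex loss $f_t$ after choosing $x_t$. When each loss belongs to one person, we want the sequence of points to be differentially private. The usual recipe replaces each gradient by $\operatorname{clip}(g,\gamma)=\min\{1,\gamma/\|g\|\}g$ and adds noise proportional to $\gamma$. A small $\gamma$ causes bias and a large $\gamma$ causes noise.

Without privacy, Elesedy and Hutter (2023) showed that the bias can be avoided on average. Their method, U-Clip, stores the clipped part in a *carry* and feeds it into later updates. They assume bounded gradients and leave heavy tails open. We ask how much of the clipped part can be recovered when gradients are heavy tailed and every example must stay private.

**Main Idea.** Recent gradients must be reported often, so their reports need little noise and a low threshold. Old gradients are reported rarely and can have a high threshold. We therefore let the threshold applied to a gradient grow with its age.

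Let $T=2^J$ and halve $\{1,\dots,T\}$ recursively. An interval $I$ of depth $j$ has length $T2^{-j}$, first half $I^-$ and second half $I^+$. When $I^-$ ends, we publish a noisy sum $u_I$ of its clipped gradients and use it throughout $I^+$. What was clipped is not lost, because longer intervals clip the same gradients at higher thresholds. Short intervals also get slightly larger step sizes, which makes the regret depend only on the *square* of the carry.

> **Algorithm 1: Dyadic U-Clip**
>
> **Input:** $T=2^J$, moment $p$, privacy level $\rho$, step size $\eta$.
>
> Set $\sigma=\sqrt{dJ/\rho}$ and $\bar\gamma=(T/\sigma)^{1/p}$. For $I$ of depth $j$, set $\gamma_I=(|I|/\sigma)^{1/p}$ and $\eta_I=(1+j/J)\eta$.
>
> For $t=1,\dots,T$:
> 1. Set $y_t=-\sum_{I:\,t\in I^+}\eta_Iu_I$. Play its projection $x_t$ onto the domain and receive $g_t\in\partial f_t(x_t)$.
> 2. Set $\hat g_t=\operatorname{clip}(g_t,\bar\gamma)$ and $h_t=\frac12(\hat g_t+\|\hat g_t\|n_t)$, where $n_t$ is the unit vector along $y_t-x_t$, or $0$ if $y_t=x_t$.
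> 3. If $t$ is the last round of $I^-$, set $u_I=\sum_{s\in I^-}\operatorname{clip}(h_s,\gamma_I)+\xi_I$, where $\xi_I$ has independent $N(0,2J\gamma_I^2/\rho)$ coordinates.

For $p>2$ the noise from short intervals dominates. We then replace Gaussian noise by samples from Gibbs measures shaped by past losses. This consults each past loss many times, which a large loss cannot afford. We therefore apply large losses to a *replica* of the parameter, tied to the played parameter by a spring that is cut before the frequent samples are drawn. A symmetry keeps the resulting carry small.

**Summary.** Theorem 2.1 gives the minimax rate. It follows from an analysis of Algorithm 1, a sampling algorithm for all $p$, and two lower bounds. The range $p>p_*$, $d<\epsilon T$ is not settled here: the upper bound holds there, but we do not show that it is tight. The paper is theoretical and reports no experiments.

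### 1.1 Motivation: Clipping, Bias and Influence

**Example 1.1 (One threshold).** Suppose a private algorithm has average regret $A$ on 1-Lipschitz losses. Scaling each loss down to Lipschitz constant at most $\gamma$ gives the guarantee $O(\gamma A+\gamma^{1-p})$, which is at best $O(A^{1-1/p})$. Private follow-the-regularized-leader has $A=\tilde O(\kappa^{1/2})$ (Kairouz et al., 2021). For $p=2$ this yields $\kappa^{1/4}$, whereas Algorithm 1 attains $\kappa^{1/2}$.

**Example 1.2 (Bounded updates do not bound influence).** Run the original U-Clip on the scalar gradients $T\gamma,0,\dots,0$. Every update equals $\gamma$. If the first gradient is replaced by $0$, every update equals $0$. One example controls the whole trajectory, so a private carry must be released on a schedule.

### 1.2 Related Work

The carry is a form of error feedback (Seide et al., 2014). Zhang et al. (2024) use error feedback against clipping bias in offline private training.

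Private online convex optimization goes back to Jain et al. (2012) and Smith and Thakurta (2013). For 1-Lipschitz losses, Asi, Koren, Liu and Talwar (2024) obtain $A=\tilde O(T^{-1/2}+d^{1/6}\kappa^{2/3})$. Our exponent $\theta(p)$ exceeds what Example 1.1 gives from either of these bounds, for every $p$. They also ask whether the private online and stochastic rates agree. We answer that question under moment assumptions.

For i.i.d. heavy-tailed data, the rate $\kappa^{1-1/p}$ appears in mean estimation (Barber and Duchi, 2014). Asi, Liu and Tian (2024) attain $\tilde O(T^{-1/2}+\kappa^{1-1/p})$ for offline convex optimization with moments of order at least two, under the same type of assumption as ours.

We borrow several tools:

- Algorithm 1 builds on tree aggregation (Dwork et al., 2010; Chan et al., 2011). Its second step is the constraint reduction of Cutkosky and Orabona (2018).
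- Algorithm 2 uses the regularized exponential mechanism (Gopi et al., 2022) and discrete steps of stochastic localization (Eldan, 2013). Lemma 2.7 is a relative of the entropic Talagrand inequality (Conforti and Ripani, 2020).
- The lower bounds use fingerprinting (Bun et al., 2014) in score form (Cai et al., 2023). Menart and Nikolov (2025) combine hidden directions with a hidden subspace penalty to prove lower bounds for private oracles, and our second construction adapts that idea.

## 2 Theory

**General Assumptions and Notation.** The domain $\mathcal X$ is a nonempty closed convex subset of the unit ball of $\mathbb R^d$. An adversary fixes in advance a distribution over convex losses for each round, and the $f_t$ are drawn independently. The Lipschitz constant $G_t$ of $f_t$ satisfies $\mathbb E G_t^p\le1$. The average regret is
$$R_T=\frac1T\Big(\sum_tf_t(x_t)-\min_{x\in\mathcal X}\sum_tf_t(x)\Big).$$

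An algorithm is $(\epsilon,\delta)$-DP if the laws $P,P'$ of $\mathbf x=(x_1,\dots,x_T)$, on *any* two loss sequences differing in one round, satisfy $P(E)\le e^\epsilon P'(E)+\delta$ for all events $E$. Let $R_T^*$ be the minimax value of $\mathbb ER_T$ over such algorithms on the unit ball.

An algorithm is $\rho$-zCDP if the Rényi divergence of each order $a>1$ between $P$ and $P'$ is at most $a\rho$. We use three facts from Bun and Steinke (2016). The parameter $\rho$ adds under adaptive composition. Gaussian noise of variance $s^2$ on a statistic of sensitivity $m$ costs $m^2/(2s^2)$. Finally, $\rho=\epsilon^2/(9\log(1/\delta))$ implies $(\epsilon,\delta)$-DP when $\epsilon\le1$ and $\delta\le1/e$. Throughout, $\epsilon,\rho\le1$, $T\ge16$ and $\kappa_\rho=\sqrt{d/\rho}/T$.

Write $\pi(h)=\int h\,d\pi$. We say $h$ has *variance proxy* $s^2$ under $\pi$ if $\log\pi(e^{a(h-\pi(h))})\le a^2s^2/2$ for all real $a$. A measure $\pi\propto e^{-V}$ is *$Q$-log-concave* if $V(X)-\frac12\|X\|_Q^2$ is convex, where $\|X\|_Q^2=X^\top QX$ and $Q\succ0$. Such measures have the following properties (Bobkov and Ledoux, 2000).

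- **(F1)** Every $\nu$ has a coupling $(X,Y)$ with $\pi$ such that $\mathbb E\|X-Y\|_Q^2\le2\,\mathrm{KL}(\nu\|\pi)$.
- **(F2)** If $Q\succeq s\,\mathrm{Id}$, every $m$-Lipschitz function has variance proxy $m^2/s$.

### 2.1 Convergence Results

**Theorem 2.1 (Minimax regret).** *Fix $p\in(1,\infty)$ and $C\ge4$. Let $\kappa\le1$ and $\delta=T^{-C}$. If $p\le p_*$ or $d\ge\epsilon T$, then, uniformly in $d$ and $\epsilon$,*
$$R_T^*=\big(T^{-1/2}+\kappa^{\theta(p)}\big)\,T^{\pm o(1)}.$$

*Proof.* Combine Theorems 2.3 and 2.4. For $p>1$, the inequality $1-1/p\le(2p-1)/(3p-1)$ is equivalent to $p^2-3p+1\le0$, that is, to $p\le p_*$. ∎

**Theorem 2.2 (Dyadic U-Clip).** *Let $1<p\le2$. Algorithm 1 with $\eta=1/(4J\sigma\bar\gamma)$ is $\rho$-zCDP and satisfies*
$$\mathbb ER_T\le11J\big(\sqrt J\,\kappa_\rho\big)^{1-1/p}.$$

Algorithm 1 uses one subgradient and $O(d\log T)$ arithmetic per round, besides the projection. Its regret bound needs only $\mathbb E[\|g_t\|^p\mid\text{past}]\le1$, so it also holds for adaptively chosen losses. Other horizons are handled by appending zero losses.

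**Theorem 2.3 (All moments).** *For every $p\in(1,\infty)$ there is a constant $C_p$ such that Algorithm 2 below is $\rho$-zCDP and satisfies*
$$\mathbb ER_T\le\big(T^{-1/2}+\kappa_\rho^{\theta(p)}\big)\exp\big(C_p\sqrt{\log T}\log\log T\big).$$

**Theorem 2.4 (Lower bounds).** *There is an absolute constant $c>0$ such that, for $p>1$, $\kappa\le1$ and $\delta\le T^{-4}$:*

1. *$R_T^*\ge c\,(T^{-1/2}+\kappa^{1-1/p})$, even for i.i.d. losses.*
2. *If $d\ge\epsilon T$, then $R_T^*\ge c\,\kappa^{(2p-1)/(3p-1)}\log^{-24}(e/\kappa)$.*

All remaining proofs are in Section 5.

### 2.2 Gradient Transformations

The transformation lemma of Elesedy and Hutter charges the product of the carry and the update in every round. The next lemma charges the squared error once per interval.

**Lemma 2.5.** *Let $h_t$ and $u_I$ be arbitrary vectors and define $y_t$ as in Algorithm 1. Put $e_I=u_I-\sum_{t\in I^-}h_t$. Then for every $x$,*
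$$\sum_t\langle h_t,y_t-x\rangle\le\frac{\|x\|^2}{2\eta}+\eta\sum_t\|h_t\|^2+2\eta J\sum_I\|e_I\|^2.$$

There is an analogue for exponential weights. For Lipschitz $F$ and $\tau>0$, define
$$\mathcal E_\tau^\pi(F)=-\tau\log\pi(e^{-F/\tau})=\min_\nu\{\nu(F)+\tau\,\mathrm{KL}(\nu\|\pi)\}.\tag{1}$$
This is concave in $F$ and nondecreasing in $\tau$. In the next two lemmas $\pi$ is $Q$-log-concave and all functions are Lipschitz.

**Lemma 2.6.** *Let $0<\mu<1/2$ and $\pi'\propto\pi e^{-U/((1-\mu)\tau)}$. If the carry $F^--U$ has variance proxy $s^2$ under $\pi$, then*
$$\mathcal E^\pi_{(1-2\mu)\tau}(F^-)+\mathcal E^{\pi'}_{(1-2\mu)\tau}(F^+)\le\mathcal E^\pi_\tau(F^-+F^+)+\frac{s^2}{\mu\tau}.$$

To *localize* $\pi$ by a matrix $D\succeq0$, draw $X\sim\pi$ and $z\sim N(DX,D)$. The result is the posterior
$$\pi_z(dX)\propto\pi(dX)\exp\big(\langle z,X\rangle-\tfrac12\|X\|_D^2\big),$$
which is $(Q+D)$-log-concave. Narrower measures are cheaper to sample privately, and localizing costs no regret if the temperature is lowered to match.

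**Lemma 2.7.** *If $Q+D\preceq\beta Q$, then $\mathbb E_z\,\mathcal E^{\pi_z}_{\tau/\beta}(F)\le\mathcal E^\pi_\tau(F)$.*

### 2.3 The Algorithm for General Moments

**Parameters.** Let $q=\min\{p-1,\,2-1/p\}$, so that $\theta(p)=q/(q+1)$. Let $J$ now be the largest integer with
$$\alpha:=2^{-J/2}\ge\max\{T^{-1/2},\kappa_\rho^{\theta(p)}\}.$$
If $J\le0$, a constant play proves Theorem 2.3. Otherwise append zero losses, at most doubling $T$, so that $2^J$ divides $T$. We still have
$$\alpha^2T\ge1,\qquad\kappa_\rho\le\alpha^{1+1/q}.\tag{2}$$
Halve the time axis down to depth $J$, and set
$$\lambda_j=2^{j/q},\qquad\mu=\frac1{4J},\qquad\tau_0=\frac{16J\alpha T}{d},\qquad\tau_j=\frac{(1-2\mu)^j\tau_0}{\lambda_j}.$$
Note that $\lambda_j\tau_j\ge\tau_0/2$ for $j\le J$. Also set $H=\lceil\sqrt J\rceil$ and $b_j=\lfloor j/H\rfloor$.

**Losses.** Discard round $t$ if $G_t>\bar\gamma:=\alpha^{-1/(p-1)}$. Otherwise put
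$$\ell_t(y)=\min_{x\in\mathcal X}\{f_t(x)+G_t\|x-y\|\}.$$
This is a convex $G_t$-Lipschitz extension of $f_t$. It satisfies $f_t(\operatorname{proj}y)\le\ell_t(y)$, because projection is nonexpansive.

The *class* of a kept round is $c=\lfloor\log_2\max\{G_t,1\}\rfloor$. There are $N=\lfloor\log_2\bar\gamma\rfloor+1$ classes. Let $F_I$ be the sum of the kept $\ell_t$ over $I$, and let $F_{I,c}$ be its class-$c$ part.

**Replicas.** Define alphabets consisting of a blank $*$ and labels:
$$\mathcal A_j=\{*\}\cup\{(i,c):j\le i<J,\ 0\le c<N\}.$$
The state $X=(X_w)_{w\in W}$ has one replica $X_w\in\mathbb R^d$ for each word in $W=\mathcal A_0^{2H}$. For $O\subseteq W$, write $F[O](X)=|O|^{-1}\sum_{w\in O}F(X_w)$.

Let $P_a$ be the orthogonal projection that averages replicas whose words share their first $a$ letters, and let $P_{-1}=0$. The springs at depth $j$ are given by
$$Q_j=d\sum_{a=0}^{2H}\lambda_{\max\{j,aH\}}(P_a-P_{a-1}).$$
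The definition gives three properties.

- **(Q1)** $d\lambda_j\mathrm{Id}\preceq Q_j\preceq Q_{j+1}\preceq2^{1/q}Q_j$, and $D_j:=Q_{j+1}-Q_j=d(\lambda_{j+1}-\lambda_j)P_{b_j}$.
- **(Q2)** If $P_{a-1}X=0$, then $\|X\|_{Q_j}^2\ge d\lambda_{aH}\|X\|^2$.
- **(Q3)** $Q_j$ is a linear combination of $P_{b_j},\dots,P_{2H}$. It therefore does not couple words that differ in their first $b_j$ letters.

**Placement.** Let $O_j=\{*\}^{b_j}\times\mathcal A_j^{2H-b_j}$. These sets decrease with $j$, and $O_J$ contains only the all-blank word. Define
$$e(j,c)=j+q\big(J-j-2c(p-1)\big),\qquad a(j,c)=\lfloor e(j,c)/H\rfloor.$$
A class-$c$ loss inserted at depth $j$ will not be consulted beyond depth $e(j,c)$.

If $a(j,c)>b_j$, let $O_{j,c}$ be obtained from $O_{j+1}$ by overwriting position $a(j,c)$ of every word with the letter $(j,c)$. For $I$ of depth $j<J$, put
$$U_I=\sum_{c:\,a(j,c)>b_j}F_{I^-,c}[O_{j,c}].$$

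> **Algorithm 2.** Call $\mathrm{Run}(\{1,\dots,T\},N(0,Q_0^{-1}))$.
>
> $\mathrm{Run}(I,\pi)$, for $I$ of depth $j$:
> 1. If $j=J$, draw $X\sim\pi$, play $\operatorname{proj}X_{*\cdots*}$ throughout $I$, and return.
> 2. Localize $\pi$ by $D_j$ and call Run on $I^-$ with the result.
> 3. Set $\pi'\propto\pi\exp\big(-U_I/((1-\mu)\tau_j)\big)$.
> 4. Localize $\pi'$ by $D_j$ and call Run on $I^+$ with the result.

Every measure sampled at depth $j$ is $Q_j$-log-concave. The algorithm draws $O(T)$ exact samples in dimension $dT^{o(1)}$.

### 2.4 Carry Bounds

**Proposition 2.8 (Carry bound: Dyadic U-Clip).** *Let $p\le2$ and $B=\sigma\bar\gamma$, in the notation of Algorithm 1. The carry $\Delta_I=\sum_{t\in I^-}(h_t-\operatorname{clip}(h_t,\gamma_I))$ satisfies $\mathbb E\|\xi_I-\Delta_I\|^2\le4B^2|I|/T$.*

**Proposition 2.9 (Carry bound: replicas).** *In Algorithm 2, let $I$ have depth $j<J$, and let $m_c$ be the sum of $G_t$ over the class-$c$ rounds of $I^-$. Under any measure passed to $I$, the carry $F_{I^-}[O_{j+1}]-U_I$ has variance proxy*
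$$s_I^2=\frac{2N}{d\lambda_j}\sum_cm_c^2\min\big\{1,\ 2^{H/q}\,2^{j-J}4^{c(p-1)}\big\}.$$

*Sketch Proof.* Moving a loss $F$ between two replicas creates the error $F(X_w)-F(X_{w'})$. This is odd under a symmetry of the measure. Its fluctuations are therefore governed by the spring between the replicas, however widely their common position is spread.

## 3 Conclusion

We have shown that a carry released according to age attains the optimal tradeoff between clipping bias and privacy noise, up to subpolynomial factors. Up to the moment $(3+\sqrt5)/2$, changing loss distributions are no harder than a fixed one. Beyond it, in high dimension, they are polynomially harder, with exponent $(2p-1)/(3p-1)$.

## 4 Suggestions for Future Work

- Determine the minimax regret for $p>p_*$ and $d<\epsilon T$.
- Reduce the factor $T^{o(1)}$ to a polylogarithm.
- Find a cheap gradient method that attains the rate for $p>2$.

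## 5 Omitted Proofs

### 5.1 Proofs of Lemmas 2.5–2.7

*Proof of Lemma 2.5.* Let $S_I=\sum_{t\in I}h_t$ and $\eta_j=(1+j/J)\eta$. Let $V_j$ be the sum of $\|S_I\|^2$ over the intervals of depth $j$. By the definition of $y_t$,
$$\sum_t\langle h_t,y_t\rangle=-\sum_I\eta_I\langle S_{I^+},S_{I^-}+e_I\rangle.$$
The terms containing $S_{I^-}$ sum to
$$\sum_{j<J}\frac{\eta_j}2(V_{j+1}-V_j)=\eta V_J-\frac\eta2V_0-\frac\eta{2J}\sum_{j=1}^JV_j.$$
Each remaining term is at most $\frac\eta{2J}\|S_{I^+}\|^2+2\eta J\|e_I\|^2$, and the last sum above absorbs the first parts. Finally, $-\langle\sum_th_t,x\rangle\le\frac\eta2V_0+\|x\|^2/(2\eta)$. ∎

*Proof of Lemma 2.6.* Adding a constant to $U$ does not change $\pi'$, so assume that $h=U-F^-$ has mean zero under $\pi$. Then $\mathcal E^\pi_{\mu\tau}(\pm h)\ge-s^2/(2\mu\tau)$. By (1), $\mathcal E^\pi_{\tau_1+\tau_2}(F+F')\ge\mathcal E^\pi_{\tau_1}(F)+\mathcal E^\pi_{\tau_2}(F')$. With $\tau'=(1-\mu)\tau$, this gives
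$$\mathcal E^\pi_{(1-2\mu)\tau}(F^-)\le\mathcal E^\pi_{\tau'}(U)+\frac{s^2}{2\mu\tau},\qquad
\mathcal E^\pi_{\tau'}(U+F^+)\le\mathcal E^\pi_\tau(F^-+F^+)+\frac{s^2}{2\mu\tau}.$$
Conclude using monotonicity in $\tau$ and the identity $\mathcal E^\pi_{\tau'}(U)+\mathcal E^{\pi'}_{\tau'}(F^+)=\mathcal E^\pi_{\tau'}(U+F^+)$. ∎

*Proof of Lemma 2.7.* Let $\nu$ attain the minimum in (1). Couple $X\sim\pi$ and $Y\sim\nu$ as in (F1), draw $z\sim N(DX,D)$, and let $\nu_z$ be the law of $Y$ given $z$.

The pairs $(Y,z)$ and $(X,z)$ have the same $z$-marginal. Apply the chain rule to their divergence in both orders, and then use convexity of KL:
$$\begin{aligned}\mathbb E\,\mathrm{KL}(\nu_z\|\pi_z)&=\mathrm{KL}(\nu\|\pi)+\mathbb E\,\mathrm{KL}\big(\mathrm{law}(z\mid Y)\,\|\,N(DY,D)\big)\\&\le\mathrm{KL}(\nu\|\pi)+\tfrac12\mathbb E\|X-Y\|_D^2\le\beta\,\mathrm{KL}(\nu\|\pi).\end{aligned}$$
Now use $\nu_z$ as a candidate in (1) for $\mathcal E^{\pi_z}_{\tau/\beta}(F)$ and average over $z$. ∎

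### 5.2 Proofs of Proposition 2.8 and Theorem 2.2

*Proof of Proposition 2.8.* We have $\|h_t\|\le\min\{\|g_t\|,\bar\gamma\}$. Given the past, the norm of each summand of $\Delta_I$ has mean at most $\gamma_I^{1-p}$ and second moment at most $\bar\gamma^{2-p}$. Since $|I|\gamma_I^{1-p}=\sigma\gamma_I$,
$$\mathbb E\|\Delta_I\|^2\le\sigma^2\gamma_I^2+|I|\bar\gamma^{2-p}.$$
The independent noise adds $2\sigma^2\gamma_I^2$. Because $p\le2$, we have $\sigma^2\gamma_I^2=|I|\sigma\gamma_I^{2-p}\le|I|\sigma\bar\gamma^{2-p}$. Finally, use $\sigma\ge1$ and $B^2=T\sigma\bar\gamma^{2-p}$. ∎

*Proof of Theorem 2.2.* Given the earlier releases, changing $f_t$ changes only $h_t$. This affects at most $J$ releases, each with sensitivity $2\gamma_I$ and cost $\rho/J$. So the algorithm is $\rho$-zCDP.

For $x\in\mathcal X$ we have $\langle n_t,y_t-x\rangle\ge\|y_t-x_t\|$, and hence $\langle\hat g_t,x_t-x\rangle\le2\langle h_t,y_t-x\rangle$. Replacing $g_t$ by $\hat g_t$ costs at most $2T\bar\gamma^{1-p}=2B$ in expectation. Also $\sum_t\mathbb E\|h_t\|^2\le B^2$. Convexity, Lemma 2.5 and Proposition 2.8 give
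$$T\,\mathbb ER_T\le2B+\frac1\eta+18\eta J^2B^2\le11JB.$$
It remains to note that $B/T=(\sigma/T)^{1-1/p}$. ∎

### 5.3 Proofs of Proposition 2.9 and Theorem 2.3

Let $\mathcal G_j$ be the group that applies a permutation of $\mathcal A_j$ separately at each position $a>b_j$, fixing all other letters. It permutes the replicas and acts transitively on $O_j$.

*Every measure passed to depth $j$ is $\mathcal G_j$-invariant.* To see this, consider the three parts of its potential.

- The matrix $Q_j$ commutes with the group.
- The linear term lies in the range of $P_{b_j}$ by (Q1), and the group fixes this range pointwise.
- The other terms are averages over product sets $O_{i,c}$ with $i<j$. At a position $a>b_j$, the factor of such a set is either $\mathcal A_{i+1}\supseteq\mathcal A_j$ or a single letter outside $\mathcal A_j$. Both are preserved.

*Proof of Proposition 2.9.* By Hölder's inequality, a sum of $N$ terms has variance proxy $N$ times the sum of their proxies. So we may treat one class $c$ at a time. Put $a=a(j,c)$ and $F=F_{I^-,c}$.

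If $a\le b_j$, the class contributes $F[O_{j+1}]$, which has proxy $m_c^2/(d\lambda_j)$ by (F2). In this case $e(j,c)<j+H$, so the minimum in the statement equals $1$.

If $a>b_j$, the contribution is an average of terms $\varphi(X)=F(X_w)-F(X_{w'})$. Here $w\in O_{j+1}$, and $w'$ is $w$ with position $a$ overwritten. Let $g\in\mathcal G_j$ transpose the letters $w_a$ and $(j,c)$ at position $a$. Then $\varphi(gX)=-\varphi(X)$.

Condition on $X+gX$. The conditional law is $g$-invariant, so $\varphi$ has conditional mean zero. This law lives on a translate of the subspace $\{X:gX=-X\}$. Since $P_{a-1}g=P_{a-1}$, the projection $P_{a-1}$ vanishes on that subspace. By (Q2) and (F2), $\varphi$ has proxy $2m_c^2/(d\lambda_{aH})$. The same holds unconditionally, and for an average of such terms. Finally, $aH\ge\max\{j,\,e(j,c)-H\}$ gives the stated minimum. ∎

*Proof of Theorem 2.3.*

**Step 1: regret for fixed losses.** For $I$ of depth $j<J$, define $\mathrm{err}_I=s_I^2/(\mu\tau_j)$. At depth $J$, define $\mathrm{err}_I=m_I^2/(2d\lambda_J\tau_J)$, where $m_I$ is the sum of the kept $G_t$ in $I$. These numbers depend only on the losses.

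We claim that the expected loss of $\mathrm{Run}(I,\pi)$ on the kept rounds is at most
$$\mathcal E^\pi_{\tau_j}(F_I[O_j])+\sum_{I'\subseteq I}\mathrm{err}_{I'}.\tag{3}$$
At depth $J$ the expected loss is at most $\pi(F_I[O_J])$, and (F2) gives the claim.

At depth $j<J$, apply the claim to both halves and use Lemma 2.7 with $\beta=2^{1/q}$. Apart from the errors within the halves, the loss is at most
$$\mathcal E^\pi_{(1-2\mu)\tau_j}(F_{I^-}[O_{j+1}])+\mathcal E^{\pi'}_{(1-2\mu)\tau_j}(F_{I^+}[O_{j+1}])\le\mathcal E^\pi_{\tau_j}(F_I[O_{j+1}])+\mathrm{err}_I,$$
by Lemma 2.6 and Proposition 2.9. The average of $F_I[O_{j+1}]$ over $\mathcal G_j$ is $F_I[O_j]$. Invariance of $\pi$ and concavity therefore give $\mathcal E^\pi_{\tau_j}(F_I[O_{j+1}])\le\mathcal E^\pi_{\tau_j}(F_I[O_j])$. This proves (3).

At the root, fix $x\in\mathcal X$ and let $\bar X$ have all replicas equal to $x$. Use $\nu=N(\bar X,\alpha^2Q_0^{-1})$ in (1). Its divergence from the prior is at most $d|W|(\frac12+\log\frac1\alpha)\le d|W|J$. Under $\nu$, each replica has expected distance at most $\alpha$ from $x$. So the first term of (3) is at most
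$$\sum_{t\text{ kept}}f_t(x)+\alpha\sum_tG_t+16J^2|W|\alpha T.$$

**Step 2: averaging over the losses.** First,
$$\mathbb E[G_t^2\mathbf 1\{G_t\le\bar\gamma\}]\le\max\{1,\bar\gamma^{2-p}\}\le\alpha^2T.$$
For $p\ge2$ the last inequality is (2). For $p<2$ it follows from $1/T\le\kappa_\rho\le\alpha^{p/(p-1)}$.

Next, $\mathbb Em_c\le|I|2^{-c(p-1)}$, so $(\mathbb Em_c)^2\,2^{j-J}4^{c(p-1)}\le|I|\alpha^2T$. By independence, $\sum_c\operatorname{Var}m_c\le|I|\alpha^2T$. Together these give
$$d\lambda_j\,\mathbb Es_I^2\le4N^22^{H/q}|I|\alpha^2T,\qquad\text{hence}\qquad\mathbb E\,\mathrm{err}_I\le2N^22^{H/q}\alpha|I|.$$
At depth $J$ we have $\mathbb Em_I^2\le2|I|\alpha^2T$, so $\mathbb E\,\mathrm{err}_I\le\alpha|I|$. The discarded rounds add at most $2T\bar\gamma^{1-p}=2\alpha T$. Therefore
$$\mathbb ER_T\le\big(2JN^22^{H/q}+16J^2|W|+4\big)\alpha.$$
The stated bound follows from $N=O_p(J)$, $|W|=(JN+1)^{2H}$ and $J\le\log_2T$.

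**Step 3: the privacy cost of one sample.** Suppose $\pi'$ is $s\,\mathrm{Id}$-log-concave and $\chi=\log(d\pi'/d\pi)$ is $m$-Lipschitz. Since $\pi'(e^{-\chi})=1$, (F2) gives $\pi'(\chi)\le m^2/(2s)$. A second use of (F2) gives
$$\frac1{a-1}\log\pi'(e^{(a-1)\chi})\le\frac{am^2}{2s}.$$
So a sample costs $m^2/(2s)$, as in Gopi et al. (2022).

**Step 4: composition.** Call a word *live* at depth $i$ if it starts with $b_i$ blanks. Every loss term and linear term is a sum of functions of single replicas. By (Q3), each measure sampled at depth $i$ is therefore a product of a live factor and the rest.

The live sets shrink with depth, and $D_i$ does not couple live words to the others. Hence the live parts of all draws $X$ and $z$ form an adaptive composition. The law of each live draw $X$ depends only on earlier live draws and on the losses placed on live words. The plays are functions of this transcript.

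Change round $t$. A given draw can involve this round through at most one term $U_I$, where $t\in I^-$. If $I$ has depth $j$, at most $2^{i-j}$ draws at depth $i\ge j$ contain $U_I$. A class-$c$ loss contributes a potential with Lipschitz constant at most
$$\frac{2^{c+1}}{(1-\mu)\tau_j}\le\frac{2^{c+3}\lambda_j}{\tau_0}.$$
It sits on live words only if $a(j,c)>b_i$, which implies $i\le e(j,c)$.

We charge the old and the new loss separately, using $(m+m')^2/2\le m^2+m'^2$. By Step 3, the cost of each for the pair $(j,i)$ is at most
$$\frac{64}{d\tau_0^2}\cdot\frac{2^{i-j}4^c\lambda_j^2}{\lambda_i}.\tag{4}$$

We claim that the second fraction is at most $\lambda_J$. With $x=i-j$ and $y=J-j$, this says $(q-1)x+2qc\le y$. The condition $i\le e(j,c)$ gives $2qc\le(qy-x)/(p-1)$. So it suffices to show
$$(q-1)x+\frac{qy-x}{p-1}\le y\qquad\text{for }0\le x\le y.$$
The left side is linear in $x$. At $x=0$ the inequality is $q\le p-1$, and at $x=y$ it is $q\le2-1/p$. Both hold by the definition of $q$.

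Sum (4) over at most $2J^2$ pairs and the two losses. By (2), the total cost is at most
$$\frac{256J^2\lambda_J}{d\tau_0^2}=\rho\,\kappa_\rho^2\,\alpha^{-2-2/q}\le\rho.\qquad∎$$

### 5.4 Proof of Theorem 2.4

Notation introduced in this subsection is local to it. Since $\kappa\le1$ and $\delta\le T^{-4}$, we have $\delta\le\epsilon^2/d^2$. We draw the adversary's distributions from a prior and bound the regret on average over the prior.

**Lemma 5.1 (Fingerprinting).** *Let $Z_1,\dots,Z_T$ be independent, with $f_t$ a function of $Z_t$. Let $\psi=\psi(Z_t)$ be centered, of dimension at most $d^2$, with covariance at most $\mathrm{Id}$. Then $\mathbb E\|\mathbb E[\psi\mid\mathbf x]\|\le6\epsilon$.*

*Proof.* Let $e(\mathbf x)$ be a unit vector along $\mathbb E[\psi\mid\mathbf x]$. Let $\mathbf x'$ be the output when $Z_t$ is replaced by an independent copy. Put $A=\langle e(\mathbf x),\psi\rangle$ and $A'=\langle e(\mathbf x'),\psi\rangle$. Then $\mathbb EA'=0$ and $\mathbb E|A'|\le1$, and both variables have second moment at most $d^2$.

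For $s>0$ and $\beta(s)=\min\{\delta,d^2/s^2\}$, privacy and Markov's inequality give
$$\mathbb P(A>s)\le e^\epsilon\mathbb P(A'>s)+\beta(s),\qquad\mathbb P(A<-s)\ge e^{-\epsilon}\mathbb P(A'<-s)-\beta(s).$$
Integrating over $s$ yields $\mathbb EA\le\sinh\epsilon+4d\sqrt\delta\le6\epsilon$. ∎

*Proof of part 1.* Linear losses with independent random signs give $cT^{-1/2}$.

For the other term, draw $v$ uniformly from $[-1,1]^d$. Each round is active with probability $r=\kappa/18$, and otherwise has zero loss. In an active round, draw $w_t\in\{\pm1\}^d$ with independent coordinates and mean $v$, and set $f_t(x)=-r^{-1/p}\langle w_t,x\rangle/\sqrt d$.

Given $n$ active samples, the posterior mean of $v$ is $\sum w_t/(n+2)$. Hence $2\,\mathbb E[v\mid\mathbf x]=\mathbb E[\sum(w_t-v)\mid\mathbf x]$. Apply Lemma 5.1 given $v$ and the active set to obtain
$$\mathbb E\|\mathbb E[v\mid\mathbf x]\|\le3\epsilon rT=\sqrt d/6.$$
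The learner's expected loss per round is thus at least $-r^{1-1/p}/6$. The point $v/\sqrt d$ has expected loss $-r^{1-1/p}/3$. ∎

For part 2, frequent small losses reward following a sequence of new directions. Rare large losses penalize leaving a hidden subspace. The learner cannot privately extract enough about the subspace to meet both demands.

**Proposition 5.2.** *Let $L$ be an integer exceeding a large absolute constant. Put*
$$r=2^{-L},\quad q=2-1/p,\quad k=\lfloor r^{-2q}\rfloor,\quad\alpha=k^{-1/2},\quad n=1+3L^2.$$
*Let $m$ be a positive integer. Suppose that $n$ divides $d$, that $\delta\le\epsilon^2/d^2$, and that*
$$\omega:=\frac{m\epsilon+\sqrt k}{\sqrt d}\le\frac{r^{q-1}}{n^5}.\tag{5}$$
*Then every $(\epsilon,\delta)$-DP algorithm has worst-case expected total regret at least $ckm\alpha/n$ over $km$ rounds.*

*Proof.* Note that $r^q\le\alpha\le2r^q$, and that (5) gives $d^{-1/2}\le\alpha/n^5$.

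**Step 1: the losses.** Draw a Haar-random orthonormal basis $o_1,\dots,o_d$ and split it into $n$ equal groups. Let $\Pi_1,\dots,\Pi_n$ project onto their spans. For $0\le b<L$, put
$$i_b=1+3Lb,\qquad C_b=\sum_{i=1}^n2^{-\min\{(i-i_b)_+,\,3L\}}\,\Pi_i.$$
Draw independent $v_1,\dots,v_k\sim N(0,\mathrm{Id}/d)$.

There are $k$ phases of $m$ rounds. Independently, each round has type $b$ with probability $r2^{-b}$, and is otherwise a target round.

- In a target round of phase $j$, draw $w_t=v_j+\xi_t$ with $\xi_t\sim N(0,\mathrm{Id}/d)$. With $a=\alpha/n$, set
$$f_t(x)=\frac{(a-\langle w_t,x\rangle)_+}{\max\{1,\|w_t\|\}}.$$
- In a round of type $b$, draw $A_t=Z_tC_b$, where $Z_t$ is a standard Gaussian $d\times d$ matrix. Set
$$f_t(x)=\frac{r^{-1/p}\|A_tx\|}{\max\{\sqrt d,\|A_t\|_{\rm op}\}}.$$

Given the basis and the $v_j$, the losses are independent and convex, with $\mathbb EG_t^p\le3$. Dividing them by $3$ changes only constants. By the *data* we mean the types, the $w_t$ and the $A_t$.

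**Step 2: a good comparator.** Let $u_0=\alpha\Pi_n\sum_jv_j$ and $u=\operatorname{clip}(u_0,1)$. Given the basis, $u_0\sim N(0,\Pi_n/d)$. The Gaussian Poincaré inequality gives $\mathbb E\|u-u_0\|\le d^{-1/2}$.

In a target round, $\langle w_t,u_0\rangle$ has mean $a$ and variance at most $4/(nd)$. Also $\|C_bu\|\le r^3$. So the expected loss of $u$ per round is at most $2d^{-1/2}+2r^3$.

**Step 3: what the plays reveal.** A hat denotes conditional expectation given $\mathbf x$. We apply Lemma 5.1 conditionally on the basis, the $v_j$ and the types, and then use Jensen's inequality.

If phase $j$ has $m_j$ target rounds, the posterior mean of $v_j$ given the data is $\sum w_t/(m_j+1)$, summing over those rounds. Hence $\hat v_j=\mathbb E[\sum\xi_t\mid\mathbf x]$, and
$$\mathbb E\|\hat v_j\|\le6m\epsilon/\sqrt d\le6\omega.\tag{6}$$

Next fix $i$ with $i_b\le i<i_b+3L$. Only type $b$ gives different scales to groups $i$ and $i+1$, and their ratio is $2$. Take $o$ in group $i$ and $o'$ in group $i+1$, and rotate them with $\dot o=o'$ and $\dot o'=-o$. The derivative of $oo'^\top$ is $o'o'^\top-oo^\top$. The derivative of the log-likelihood of the data is
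$$\tfrac32\sum_{t\text{ of type }b}o^\top Z_t^\top Z_to'.$$
Integrate by parts against Haar measure and sum over all such pairs $o,o'$. This gives
$$\frac dn\,\mathbb E[\Pi_i-\Pi_{i+1}\mid\text{data}]=\frac32\,\mathbb E\Big[\sum_{t\text{ of type }b}\Pi_iZ_t^\top Z_t\Pi_{i+1}\ \Big|\ \text{data}\Big].$$
Given the basis, the matrix $\Pi_iZ_t^\top Z_t\Pi_{i+1}/\sqrt d$ is centered with covariance at most $\mathrm{Id}$. Lemma 5.1 therefore gives $\mathbb E\|\hat\Pi_i-\hat\Pi_{i+1}\|_F\le9nr2^{-b}k\omega$.

Later pairs of groups belong to rarer types, so this bound holds for all $i\ge i_b$. The symmetric matrix $Y_b=\sum_{i>i_b}(\hat\Pi_i-\hat\Pi_{i_b})$ thus satisfies
$$\mathbb E\|Y_b\|_F\le9n^3r2^{-b}k\omega.\tag{7}$$

Finally, let $\bar x_j$ be the average play in phase $j$. Gram–Schmidt, extended by a fixed rule when the vectors are dependent, gives orthonormal $e_1,\dots,e_k$. Here $e_j$ depends only on $\bar x_1,\dots,\bar x_j$, and $\bar x_j\in\operatorname{span}(e_1,\dots,e_j)$.

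Put $U_{ij}=\langle e_i,v_j\rangle\mathbf 1\{i<j\}$. Since $v_j$ is independent of everything before phase $j$, the entries above the diagonal are i.i.d. $N(0,1/d)$. So $U$ is a conditional expectation of a full Gaussian matrix, and
$$\mathbb E\|\hat U\|_{\rm op}\le2\sqrt{k/d}\le2\omega.\tag{8}$$

Apply Markov's inequality to (6), (7) and (8), and use (5). With probability at least $1/4$,
$$\sum_j\|\hat v_j\|\le24k\omega,\qquad\|\hat U\|_{\rm op}\le8\omega,\qquad\|Y_b\|_F\le36Ln^3r2^{-b}k\omega\le\tfrac12\,2^{-b}\sqrt k\ \text{ for all }b.\tag{9}$$

**Step 4: the learner's loss.** Fix a play $x$. In a target round, the event that $\langle\xi_t,x\rangle\le0$ and $\|\xi_t\|\le2$ has probability at least $1/4$. Separating the cases $\|v_j\|\le2$ and $\|v_j\|>2$, the expected loss is at least
$$\tfrac1{16}\big[(a-\langle v_j,x\rangle)_+-3(\|v_j\|-1)_+\big].$$
Target rounds have probability at least $1/2$, and $\mathbb E(\|v_j\|-1)_+\le d^{-1/2}$.

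In a round of type $b$, with probability at least $1/2$ we have both $\|Z_t\|_{\rm op}\le3\sqrt d$ and $\|Z_tC_bx\|\ge\sqrt d\,\|C_bx\|/2$. So the expected loss is at least $r^{-1/p}\|C_bx\|/12$.

The matrix $\mathrm{Id}-Y_b$ is the conditional mean of $\sum_{i\le i_b}\Pi_i+(n-i_b)\Pi_{i_b}$. The latter maps $x$ to a vector of norm at most $n\|C_bx\|$. Apply Jensen's inequality within each phase, and again given $\mathbf x$. The learner's expected total loss is at least
$$\frac m{32}\Big(\mathbb E\sum_j\Lambda_j-3kd^{-1/2}\Big),\qquad\Lambda_j=(a-\langle\hat v_j,\bar x_j\rangle)_++\frac{r^{q-1}}n\sum_b2^{-b}\|(\mathrm{Id}-Y_b)\bar x_j\|.\tag{10}$$

**Step 5: on the event (9), $\sum_j\Lambda_j\ge ak/8$.** Suppose not. Then at least $k/2$ phases have both $\Lambda_j\le a/2$ and $\|\hat v_j\|\le96\omega$. Call these phases good. Let $M$ have column $\bar x_j$ for good $j$, and zero columns elsewhere.

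Expand each $\bar x_j$ in the basis $(e_i)$. The terms with $i<j$ involve $\hat U$, and those with $i=j$ involve a diagonal matrix of norm at most $96\omega$. Writing $\|\cdot\|_*$ for the nuclear norm, we obtain
$$\frac{ak}4\le\sum_{j\text{ good}}\langle\hat v_j,\bar x_j\rangle\le104\,\omega\|M\|_*.\tag{11}$$

For $b<L$, let $P_b$ project onto the eigenspaces of $Y_b$ with eigenvalue above $1/2$, and put $P_L=0$. By (9), $\operatorname{rank}P_b\le4^{-b}k$. For good $j$ and $b<L$,
$$\|\bar x_j-P_b\bar x_j\|\le2\|(\mathrm{Id}-Y_b)\bar x_j\|\le2^{b+1}r.$$
The outer inequality is trivial for $b=L$. Now decompose
$$M=(\mathrm{Id}-P_0)M+\sum_{b<L}(P_b-P_{b+1})M.$$
The first term has nuclear norm at most $2rk$. Term $b$ has rank at most $2\cdot4^{-b}k$ and columns of norm at most $6r2^b$, so its nuclear norm is at most $9rk$. Thus $\|M\|_*\le11Lrk$.

Together with (11) and (5), this gives $\alpha/n\le4576L\alpha/n^5$, which is false for large $L$.

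**Step 6: conclusion.** By Step 5, $\mathbb E\sum_j\Lambda_j\ge ak/32$. By (10) and Step 2, the expected total regret is at least
$$km\big(a/1024-3d^{-1/2}-2r^3\big).$$
Since $d^{-1/2}\le a/n^4$ and $a\ge r^2/n$, this is at least $kma/2048$ for large $L$. ∎

*Proof of part 2.* If $\kappa$ exceeds a small absolute constant, part 1 suffices. Otherwise put $K=\log^{11}(1/\kappa)$. Take the largest $L$ with $r^{q+1}\ge K\kappa$, so that $r^{q+1}<8K\kappa$, and set $m=\lfloor T/(K^2k)\rfloor$.

The assumption $d\ge\epsilon T$ gives $d\ge\kappa^{-2}$ and $T\ge\kappa^{-2}$. Since $k\le\kappa^{-4/3}$, we have $m\ge1$. Moreover,
$$\frac{m\epsilon}{\sqrt d}\le\frac1{K^2k\kappa}\le\frac{16r^{q-1}}K,\qquad\sqrt{\frac kd}\le r^{-q}\kappa\le\frac{r^{q-1}}K.$$

Restrict the losses to a coordinate subspace whose dimension is a multiple of $n$ and at least $d/2$, and project the plays onto it. Because $n^5=O(\log^{10}(1/\kappa))$, condition (5) holds.

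Apply Proposition 5.2 and fill the remaining rounds with zero losses. The average regret is at least $c\alpha/(2K^2n)$. Finally,
$$\alpha\ge r^q\ge\kappa^{q/(q+1)}=\kappa^{(2p-1)/(3p-1)}.\qquad∎$$
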